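# How Wide Must an Inflation Be? Treewidth Bounds for Causal Inference with Hidden Variables

Claude

*Autonomous unpublished manuscript*

An inflation of a causal structure is a network built from copies of its variables, and it yields constraints on the distributions that the structure can explain. Inflations of unrestricted size and shape are known to detect every incompatible distribution. We ask which shapes are needed, measuring shape by treewidth. We work with correlation scenarios, in which latent roots feed observed leaves having finitely many outcomes. Once the scenario and the cardinalities are fixed, inflations of bounded treewidth (and unrestricted size) detect every incompatible distribution. For the binary Triangle scenario, treewidth 9 suffices. More generally, all constraints on $D$ linear statistics of the distribution are enforced at treewidth $O(D)$, whatever the cardinalities.

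For scenarios without redundant latent variables we obtain a dichotomy. If the scenario has no chordless cycle on six or more nodes, inflations no wider than the scenario itself are complete for all cardinalities. Otherwise treewidth $\Omega(D)$ is necessary. In that case, for every $k$, there is a quantum distribution, made with two entangled pairs of qubits, that has no classical explanation and yet passes every inflation test of treewidth at most $k$.

## I. INTRODUCTION

Whether a distribution can arise from a causal structure with hidden variables is a basic question in statistics and in quantum foundations. Wolfe, Spekkens and Fritz [1] attack it by copying the variables, rewiring the copies into an *inflation*, and asking whether the new network admits a consistent joint distribution. A structure has infinitely many inflations. Ref. [1] closes by asking how to choose among them, and whether those beyond some level of duplication can be ignored.

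Navascués and Wolfe [2] proved that every incompatible distribution is rejected by some inflation. Their hierarchy takes $n$ copies of each latent variable and wires them together in all possible ways, so its members become both larger and more densely connected. The inflations behind the inequalities of Ref. [1], by contrast, are very sparse. Is dense wiring ever needed, or could a large but nearly tree-like inflation always do the same job?

Treewidth makes this question precise. It is a standard measure of the cost of inference in a given causal network (see, e.g., Ref. [3]), but to our knowledge it has not been studied as a resource for inflation. We show that the treewidth needed is governed by the number of statistics being constrained, and we determine this dependence up to constant factors. Table I summarizes the results, in terms defined in Sec. II.

TABLE I. The width of the inflations needed in a correlation scenario $G$. Implied constants depend only on $G$.

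| Scenario | Task | Sufficient width | Necessary width |
|---|---|---|---|
| Ring-free | Compatibility, any cardinalities | $w(G)$ | |
| Irredundant, with a ring | Constraints on $D$ linear statistics, any cardinalities | $O(D)$ | $\Omega(D)$ |
| Triangle | Compatibility, $d$ outcomes per variable | $d^3+1$ | $\Omega(d)$ for infinitely many $d$ |

## II. NOTATION AND DEFINITIONS

A **correlation scenario** $G$ [4] is a finite DAG in which every edge runs from a latent node to an observed node. Observed variables have finitely many outcomes. A distribution is **compatible** with $G$ if it arises when the latent variables are independent and each observed variable is a function of its parents and of private noise. We write $\mathcal C(G)$ for the set of compatible distributions. Rosset, Gisin and Wolfe [5] proved that $\mathcal C(G)$ is closed, and that each of its members has a model with finite-valued latent variables.

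An **inflation** of $G$ is a finite correlation scenario whose nodes are named after nodes of $G$, such that the parents of each copy of an observed node $A$ consist of exactly one copy of each node in $\mathsf{Pa}(A)$. An **embedding** of one inflation in another is an injection of nodes that preserves names and parents. The **ancestral subgraph** of a set of observed nodes consists of those nodes and their parents.

Following Ref. [1], we say that $P$ **passes** an inflation if its observed nodes admit a joint distribution with three properties.

- (I1) Two sets whose ancestral subgraphs are related by a name-preserving isomorphism have equal marginals under that isomorphism.
- (I2) Sets with disjoint ancestral subgraphs are independent.
- (I3) A set whose ancestral subgraph embeds in $G$ has the corresponding marginal of $P$.

The weaker **linear test** imposes (I1) and (I3), and imposes independence only among sets of type (I3) with pairwise disjoint ancestral subgraphs. It is a linear program, and its failure is certified by a polynomial inequality in $P$. Our upper bounds hold for the linear test, and our lower bounds hold for the full test.

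The **latent graph** of a scenario has the latent nodes as vertices, two being adjacent when they share a child. The **width** $w(G)$ is the treewidth of this graph, taken to be $0$ if the graph is empty. Recall that a graph has treewidth at most $k$ if there is a tree of vertex sets (*bags*) of size at most $k+1$, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag.

In the Triangle scenario, with observed variables $A(X,Y)$, $B(Y,Z)$ and $C(X,Z)$, the latent graph of an inflation is a three-coloured graph. The six-observable inflation in Fig. 3 of Ref. [1] has width 2. The $n$th inflation of Ref. [2] has latent graph $K_{n,n,n}$ and width $2n$.

A **ring** is a chordless cycle on six or more nodes in the undirected graph underlying $G$. A scenario is **irredundant** if the children of one latent node are never all children of another single latent node. Deleting a redundant latent node does not change $\mathcal C(G)$. For a set $F$ of latent nodes, $G-F$ is the scenario with those nodes deleted.

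Let $k\ge w(G)$. A **$k$-model** assigns a distribution $Q_H$ to each inflation $H$ of width at most $k$, so that every embedding of $H_0$ in $H$ makes $Q_{H_0}$ a marginal of $Q_H$. It is **factorizing** if $Q_{H\sqcup H'}=Q_H\otimes Q_{H'}$ for all $H,H'$. This adapts the consistent random graph models of Refs. [6, 7], and part (a) below is the usual ergodic decomposition.

**Lemma 1.** *(a) The factorizing $k$-models form a compact set, and every $k$-model is a mixture $\int Q^\theta\,d\mu(\theta)$ of them.*

*(b) The following are equivalent: $P$ passes all inflations of width at most $k$; $P$ passes all their linear tests; $P=Q_G$ for some factorizing $k$-model.*

*Proof.* (a) In the product topology the $k$-models form a compact metrizable convex set, and factorization is a closed condition. Let $E$ be an event on $H_0$ with $0<Q_{H_0}(E)<1$. Conditioning $Q_{H\sqcup H_0}$ on $E$ and taking the marginal on $H$ defines a $k$-model. So does conditioning on the complement, and $Q$ is a proper mixture of the two. If $Q$ is extreme, both equal $Q$. Hence extreme points factorize, and Choquet's theorem applies.

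(b) A factorizing model satisfies (I1)–(I3), and the full test implies the linear test. Now suppose that $P$ passes all the linear tests, and list the inflations of width at most $k$ as $H_1,H_2,\dots$. A solution for $H_1\sqcup\dots\sqcup H_m$ has marginals on $H_1,\dots,H_m$ that respect all embeddings among them, by (I1). A subsequential limit as $m\to\infty$ is a $k$-model with $Q_G=P$ and $Q_{G\sqcup G}=P\otimes P$. In the decomposition (a), these two equations give $\int\|Q^\theta_G-P\|_2^2\,d\mu=0$. So $Q_G^\theta=P$ for some $\theta$. ∎

## III. NARROW INFLATIONS SUFFICE

The idea is easiest to see in the Triangle scenario. Deleting $Z$ leaves a path, and on a path the forest-shaped inflations turn out to be enough to build a causal model. To restore $Z$, we attach $D+1$ copies of it to the whole forest, which raises the width by at most $D+1$. These copies act as independent samples of $Z$. By Carathéodory's theorem, some choice of samples can be weighted so as to reproduce $D$ prescribed statistics. The weighted samples then serve as the values of $Z$.

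**Theorem 1.** *Let $G$ be a correlation scenario, and let $F$ be a set of latent nodes such that $G-F$ is ring-free. Suppose that $P$ passes the linear test of every inflation of width at most*

$$k=|F|\,(D+1)+w(G-F).\tag{1}$$

*Then for every linear map $\pi$ from distributions to $\mathbb R^D$ there is $P'\in\mathcal C(G)$ with $\pi(P')=\pi(P)$. In particular, if $G$ is ring-free and $P$ passes the linear tests of width at most $w(G)$, then $P\in\mathcal C(G)$.*

The proof takes three steps.

Step 1: **Pass to a factorizing model**

We have $k\ge w(G)$, because adding a vertex to a graph raises its treewidth by at most one. By Lemma 1 it suffices to prove the following, for all cardinalities:

(∗) If $Q$ is a factorizing $k$-model and $k$ is at least the number in Eq. (1), then $\pi(Q_G)\in\pi(\mathcal C(G))$.

Step 2: **Reconstruct a ring-free scenario**

Let $G$ be ring-free and $k\ge w(G)$. We show that $Q_G\in\mathcal C(G)$, by induction on the number of latent nodes. If there are none, $Q_G$ is a product distribution and is compatible.

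Otherwise we use the nest-point theorem for $\beta$-acyclic hypergraphs [8]. In our language it says that a ring-free scenario with a latent node has a latent node $X$ whose children $A_1,\dots,A_r$ can be ordered so that

$$\mathsf{Pa}(A_1)\subseteq\dots\subseteq\mathsf{Pa}(A_r).$$

If $r=0$ we simply delete $X$, so assume $r\geq1$. Let $\mathbf B$ denote the remaining observed nodes.

Fix an integer $R$. Form a scenario $G^-$ by deleting $X$ and replacing each $A_j$ with a variable $T_j$ whose parents are $\mathsf{Pa}(A_j)\setminus\{X\}$. The outcomes of $T_j$ are the empirical distributions of $R$ samples of $(A_1,\dots,A_j)$. This scenario is ring-free, and $w(G^-)\le w(G)$.

Given an inflation $H$ of $G^-$, form an inflation $H^+$ of $G$ by replacing each copy of $T_j$ with $R$ *blocks*. A block consists of a new copy of $X$ and new copies of $A_1,\dots,A_j$, whose other parents are taken from the parents of that copy of $T_j$. Those parents form a clique in the latent graph of $H$, with at most $|\mathsf{Pa}(A_j)|-1\le k$ vertices. Each new latent node can therefore be placed in a new bag of size at most $k+1$. So $w(H)\le k$ implies $w(H^+)\le k$.

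Define $Q^-_H$ by sampling $Q_{H^+}$ and letting each copy of $T_j$ be the empirical distribution of its blocks. The operation $H\mapsto H^+$ respects embeddings and disjoint unions, so $Q^-$ is a factorizing $k$-model. By induction, the law $Q^-_{G^-}$ of $(T_1,\dots,T_r,\mathbf B)$ has a causal model on $G^-$.

This law has two further properties. First, any one block of $T_r$, together with $\mathbf B$, gives a copy of $G$. Hence

$$\mathbb E\big[T_r(\mathbf a)\,1_{\mathbf B=\mathbf b}\big]=Q_G(\mathbf a,\mathbf b).\tag{2}$$

Second, let $T_j'$ be the marginal of $T_j$ on its first $j-1$ coordinates. Then $T_{j-1}$ and $T'_j$ are averages over the two halves of a set of $2R$ blocks, and these blocks are exchangeable by consistency under embeddings. Expanding the square gives

$$\mathbb E\|T_{j-1}-T_j'\|_2^2\le 2/R.\tag{3}$$

We now build a causal model on $G$. Let $X$ carry the private noise of all the $T_j$, together with further independent randomness. Because the parent sets are nested, $A_j$ can compute $T_1,\dots,T_j$. Using the randomness in $X$, draw $a_1$ from $T_1$, and successively draw $a_j$ from the conditional distribution $T_j(\cdot\,|a_1,\dots,a_{j-1})$, defined arbitrarily on conditions of mass zero. The node $A_j$ can compute $a_1,\dots,a_j$, and it outputs $a_j$.

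Let $\nu_j$ be the law of $(a_1,\dots,a_j)$ given $(T_1,\dots,T_r,\mathbf B)$. Then $\nu_1=T_1$. Since $\nu_j$ and $T_j$ use the same conditional distribution for their last coordinate,

$$\|\nu_j-T_j\|_1=\|\nu_{j-1}-T'_j\|_1\le\|\nu_{j-1}-T_{j-1}\|_1+\|T_{j-1}-T_j'\|_1 .$$

By Eq. (3), $\mathbb E\|\nu_r-T_r\|_1\to0$ as $R\to\infty$. By Eq. (2), the compatible distributions $\mathbb E[\nu_r(\mathbf a)1_{\mathbf B=\mathbf b}]$ converge to $Q_G$. Since $\mathcal C(G)$ is closed, it contains $Q_G$.

Step 3: **Restore the deleted latent variables**

We prove (∗) by induction on $|F|$. Step 2 is the case $F=\emptyset$. Take $X\in F$ and put $M=D+1$.

This time let $G^-$ be $G-\{X\}$, with each former child of $X$ taking $M$-tuples of its old outcomes as values. For a distribution $P^-$ on $G^-$, let $P^-_i$ be the distribution on the outcomes of $G$ obtained by keeping the $i$th entry of every tuple.

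Given an inflation $H$ of $G^-$, form an inflation $H^+$ of $G$ as follows. Add $M$ copies $X_1,\dots,X_M$ of $X$, and split each tuple-valued node into $M$ nodes, the $i$th having $X_i$ as an additional parent. Then $w(H^+)\le w(H)+M$, so $Q^-_H:=Q_{H^+}$ is a $(k-M)$-model on $G^-$. It need not factorize. Decompose it as $\int Q^\theta d\mu(\theta)$ by Lemma 1(a), and put $P^\theta_i:=(Q^\theta_{G^-})_i$.

We claim that under $\mu$ the vectors $P_1^\theta,\dots,P_M^\theta$ are independent and identically distributed, with mean $Q_G$. Let $J_r$ be the inflation made of $r$ copies of $G$ that share a single copy of $X$. Take $H$ to be a disjoint union of $r_1+\dots+r_M$ copies of $G^-$, and keep only the $i$th entries in $r_i$ of these copies. The corresponding ancestral subgraph of $H^+$ is that of $J_{r_1}\sqcup\dots\sqcup J_{r_M}$. Since $Q$ and every $Q^\theta$ factorize,

$$\int\bigotimes_{i=1}^M(P_i^\theta)^{\otimes r_i}\,d\mu(\theta)=\bigotimes_{i=1}^M Q_{J_{r_i}}.\tag{4}$$

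Bounded random vectors are determined by their moments, and $J_1=G$. This proves the claim.

Let $\rho$ be the common law of the $\pi(P_i^\theta)$. Its mean $\pi(Q_G)$ lies in the convex hull of its compact support. By Carathéodory's theorem,

$$\pi(Q_G)=\sum_{i=1}^M p_i\,y_i$$

for some probability vector $p$ and some $y_i\in\operatorname{supp}\rho$. By independence, $(y_1,\dots,y_M)$ lies in the support of the joint law of the $\pi(P^\theta_i)$. The factorizing models form a compact set, on which these vectors depend continuously. Hence some factorizing $(k-M)$-model $Q^\theta$ has $\pi(P^\theta_i)=y_i$ for every $i$.

Apply the induction hypothesis to this model, the set $F\setminus\{X\}$, and the linear map $\pi^-(P^-)=\sum_ip_i\,\pi(P^-_i)$. It gives $P^-\in\mathcal C(G^-)$ with $\pi^-(P^-)=\pi(Q_G)$. Now let $X$ equal $i$ with probability $p_i$, and let each child of $X$ output the $i$th entry of its tuple. This realizes $P'=\sum_ip_iP^-_i$ on $G$, and $\pi(P')=\pi(Q_G)$. ∎

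A distribution with $m$ joint outcomes is determined by $m-1$ linear statistics, and $F$ can always be taken to be the set of all latent nodes. This gives the following consequence.

**Corollary 1.** *For every correlation scenario and every choice of cardinalities there is $k$ such that each incompatible distribution fails the linear test of some inflation of width at most $k$. In the Triangle scenario with $d$ outcomes per variable, $k=d^3+1$ suffices.*

For the second statement, take $F=\{Z\}$ and $D=d^3-1$. Thus any binary Triangle distribution rejected at any order of the hierarchy of Ref. [2] is also rejected by an inflation of width at most 9.

Step 3 draws on the Carathéodory argument of Ref. [5]. There the argument compresses a causal model that is already given. Here no causal model is available, and Eq. (4) supplies the independent samples in its place. Step 2 is related in spirit to the recursion along trees by Xu, Klep and Renou [9], who prove completeness of quantum inflation for tree networks and also treat networks that become trees when their classical sources are removed. Their tests use fully wired inflations.

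## IV. FAILURE OF NARROW INFLATIONS

We again start with the Triangle scenario. Let each latent variable carry a label $i\in\{1,\dots,N\}$ and one bit for every triple of labels containing $i$. For each $j\neq i$, require the bits on the triples containing $\{i,j\}$ to have even sum. Each observed variable reports the labels of its two parents and, for every triple on which both parents have a bit, the sum of those two bits.

Now pretend that for one label $o$, exactly one of the required sums is odd. No such bits exist, since every triple containing $o$ occurs in exactly two of the sums. In the language of gauge theory, the bits are local vector potentials, the outputs are transition functions between patches [10], and the odd sum is a lone magnetic monopole. We shall see that narrow inflations cannot detect it, and that entanglement can simulate it.

**Theorem 2.** *Let $G$ be an irredundant correlation scenario containing a ring with $\ell$ latent nodes. For every sufficiently large $k$ there is a distribution $P$ with the following properties.*

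1. *$P$ passes every inflation of width at most $k$.*
2. *$P\notin\mathcal C(G)$. Indeed $\pi(P)\notin\pi(\mathcal C(G))$ for a linear map $\pi$ into $\mathbb R^D$ with $D\le43\ell(k+1)$.*
3. *$P$ can be realized if one latent node also distributes two maximally entangled pairs of qubits.*

*For infinitely many $k$ there is an incompatible $P$ with properties 1 and 3 that has $O(k^\ell)$ outcomes per variable. In the Triangle scenario, $O(k)$ outcomes suffice.*

Using parity contradictions to defeat local reasoning is an idea of Tseitin [11], developed by Cai, Fürer and Immerman [12]. Dinur, Filmus, Harsha and Tulsiani [13] obtain such contradictions from high-dimensional expanders. The additional difficulty here is (I1). The distribution on an inflation may not depend on a chosen tree decomposition, or on a larger inflation in which it is embedded.

Write the ring as $X_1,A_1,X_2,\dots,X_\ell,A_\ell$, with indices modulo $\ell\ge3$. As it is chordless, the only parents of $A_r$ in the ring are $X_r$ and $X_{r+1}$. Assume $k\ge\max(\ell,w(G))$.

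Step 1: **Choose a complex of labels**

Let $\Sigma$ be a connected two-dimensional simplicial complex with $N>6\ell$ vertices, which we call **labels**. Its cells are labels, edges and faces. In the example above, every triple was a face.

All cochains have coefficients in $\mathbb F_2$ and are identified with sets of cells, and $\delta$ is the coboundary. For a set $f$ of edges or of faces, $\|f\|$ is the least size of a set of labels meeting every cell in $f$. This quantity is subadditive. The **link** of a label $i$ is the graph whose vertices are the edges containing $i$ and whose edges are the faces containing $i$. A set of labels is **small** if it has fewer than $N/6$ elements.

Fix a label $o$ and an edge $e_0$ containing it. We require the following, for some number $b$.

- (Σ1) Every link has more than $\ell$ vertices and stays connected when fewer than $\ell$ are deleted. The link of $o$ contains $K_{3,3}$.
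- (Σ2) If $s$ is a 1-cochain with $\|\delta s\|\le2k+2$, then some 1-cochain $g$ has $\delta g=\delta s$ and $\|g\|\le b$.
- (Σ3) Every 1-cocycle $z$ with $\|z\|\le3b+k+1$ equals $\delta U$ for a small set $U$.

The set $U$ in (Σ3) is unique because $\Sigma$ is connected. We call it $\operatorname{fill}(z)$. Appendix B gives two families of such complexes.

Step 2: **Assign a parity to every flow**

Let $\Gamma$ be a graph of treewidth at most $k$ in which each vertex $u$ has a label $i_u$. To avoid confusion with $\Sigma$, we call the edges of $\Gamma$ *bonds*. For a bond $e=uv$, let $\Phi_e$ be the set of faces containing both $i_u$ and $i_v$.

A **flow** $(c,s)$ consists of a set $c_e\subseteq\Phi_e$ for each bond, and a set $s_u$ of edges containing $i_u$ for each vertex, such that

$$\delta s_u=\sum_{e\ni u}c_e\quad\text{for every }u.\tag{5}$$

Flows form a vector space over $\mathbb F_2$. The next lemma, proved in Appendix A, is the only place where treewidth is used.

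**Lemma 2.** *To each flow on each labelled graph of treewidth at most $k$ one can assign a set of labels $U(c,s)$ so that:*

*(i) $U$ is linear in the flow;*

*(ii) $U$ is unchanged when a flow is extended by zero along a label-preserving embedding of graphs;*

*(iii) $U=\operatorname{fill}(\sum_us_u)$ if the graph has at most $k+1$ vertices.*

Writing $[\,\cdot\,]$ for the truth value of a statement, define

$$\Lambda(c,s)=[\,o\in U(c,s)\,]+\sum_{u:\,i_u=o}[\,e_0\in s_u\,]\pmod 2.\tag{6}$$

This is linear, and it depends only on $c$. To see the latter, suppose $c=0$. Links are connected, so each $s_u$ is $0$ or $\delta\{i_u\}$. A flow whose only nonzero part is $s_u=\delta\{i_u\}$ has $U=\{i_u\}$ by (ii) and (iii), and the two terms in Eq. (6) cancel. We therefore write $\Lambda(c)$, and call $c$ itself a flow when a suitable $s$ exists.

Step 3: **Construct a factorizing $k$-model**

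Let $H$ be an inflation of width at most $k$. Let $\Gamma$ have the copies of $X_1,\dots,X_\ell$ as vertices, with a bond between the two ring parents of each copy of an $A_r$. It is a subgraph of the latent graph, so its treewidth is at most $k$.

Label the vertices independently. Copies of $X_1$ receive uniformly random labels, and all other vertices receive uniformly random labels different from $o$. Given the labels, draw $\alpha=(\alpha_e)$, with $\alpha_e\in\mathbb F_2^{\Phi_e}$, uniformly among the solutions of

$$\langle\alpha,c\rangle=\Lambda(c)\quad\text{for all flows }c .$$

Solutions exist because $\Lambda$ is linear. Equivalently, given the labels,

$$\mathbb E\,(-1)^{\langle\alpha,c\rangle}=\begin{cases}(-1)^{\Lambda(c)}&\text{if $c$ is a flow,}\\0&\text{otherwise.}\end{cases}\tag{7}$$

Every observed node outputs the labels of all its parents in $\Gamma$. A copy of $A_r$ also outputs $\alpha_e$ for its bond $e$. This defines $Q_H$.

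If $c$ is supported on a subgraph of $\Gamma$, it is a flow on $\Gamma$ exactly when it is a flow on that subgraph, and by Lemma 2(ii) it has the same value of $\Lambda$. So Eq. (7) is consistent under embeddings. On a disjoint union, $c$ is a flow exactly when both its parts are, and their values of $\Lambda$ add. So Eq. (7) factorizes.

Thus $Q$ is a factorizing $k$-model. By Lemma 1, $P:=Q_G$ has property 1.

Step 4: **Derive a classical contradiction**

For $G$ itself, $\Gamma$ is an $\ell$-cycle. Write $i_r$ for the label of $X_r$, and $\alpha_r$ for the bits reported by $A_r$. Every outcome in the support of $P$ satisfies three conditions.

- (P1) All children of $X_r$ report the same label $i_r$, and $i_r\ne o$ for $r\ne1$.
- (P2) If a face $\sigma$ contains all the $i_r$, then $\sum_r\alpha_r(\sigma)=0$.
- (P3) If an edge $f$ contains $i_1$ and $i_2$, which may be equal, then $\sum_{\sigma\supset f}\alpha_1(\sigma)=[\,i_1=o\text{ and }f=e_0\,]$.

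For (P2), use the flow with $c_e=\{\sigma\}$ on every bond and $s=0$. For (P3), use $c=\delta\{f\}$ on the first bond, with $s_1=s_2=\{f\}$ and all other parts zero. In both cases $U=\emptyset$.

Let $\pi$ record the probability of the support of $P$ and, for each $r$ and $i$, the probability that $A_r$ reports $i_r=i$. These are $\ell N+1$ statistics. Suppose that a compatible $P'$ has $\pi(P')=\pi(P)$. Choose a model for $P'$ in which the latent variables and private noises are finite-valued, with all values of positive probability. Every joint assignment of values then produces an outcome satisfying (P1)–(P3).

The label $i_r$ is a function of $X_r$ alone. Indeed, each other latent variable fails to be a parent of some child of $X_r$, by irredundancy. Each noise variable also misses some child, as $X_r$ has at least two. By (P1), changing any of these variables cannot change $i_r$.

For each $r$ and each label $i$ allowed for $X_r$, choose a value $x_{r,i}$ with that label. One exists because $\pi(P')=\pi(P)$. Freeze all the noises and all latent variables outside the ring. Let $a^r_{ij}$ be the bits output by $A_r$ on the values $(x_{r,i},x_{r+1,j})$.

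For each face $\sigma$, fix a label $m\in\sigma\setminus\{o\}$. Apply (P2) to the labels $(i,j,m,\dots,m)$, where $i\in\sigma$ and $j\in\sigma\setminus\{o\}$. Among the terms other than $a^1_{ij}(\sigma)$, only $t_i(\sigma):=a^\ell_{mi}(\sigma)$ depends on $i$, and it does not depend on $j$. Hence

$$a^1_{ij}(\sigma)=t_i(\sigma)+t'_j(\sigma)$$

for suitable bits $t'_j(\sigma)$.

Now take any edge $f=\{i,j\}$, named so that $j\ne o$. Adding (P3) for the label pairs $(i,j)$ and $(j,j)$ gives

$$\sum_{\sigma\supset f}\big(t_i(\sigma)+t_j(\sigma)\big)=[\,f=e_0\,].\tag{8}$$

Sum Eq. (8) over all edges. Each $t_i(\sigma)$ occurs twice, so the left side is $0$, while the right side is $1$. This contradiction proves $\pi(P)\notin\pi(\mathcal C(G))$.

The bounds on $D$ and on the cardinalities are obtained in Appendix B. Property 3 is proved next.

## V. A QUANTUM REALIZATION OF THE MONOPOLE

The Mermin–Peres square [14] is a $3\times3$ array of two-qubit observables with eigenvalues $\pm1$. The observables in each row or column commute and multiply to $\pm\mathbb 1$, and an odd number of these six products are $-\mathbb 1$.

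Following Arkhipov [15], place these observables on the nine edges of a $K_{3,3}$ in the link of $o$, and place the identity on all other edges of that link. Negating the observables along a path changes the signs of the products only at its two ends. As the link is connected, we obtain observables $W_\sigma$, one for each face $\sigma\ni o$, such that for each edge $f\ni o$ the $W_\sigma$ with $\sigma\supset f$ commute and

$$\prod_{\sigma\supset f}W_\sigma=(-1)^{[f=e_0]}\,\mathbb 1.\tag{9}$$

Let each $X_r$ carry a label $i_r$, distributed as before. Let it also carry a uniformly random assignment $\gamma_r$ of bits to the faces containing $i_r$, subject to $\sum_{\sigma\supset f}\gamma_r(\sigma)=0$ for every edge $f\ni i_r$. In addition, $X_1$ gives two maximally entangled pairs of qubits to $A_1$ and $A_\ell$.

If $i_1=o$, then $A_1$ measures $W_\sigma$ for all $\sigma$ containing $o$ and $i_2$, and $A_\ell$ measures the transpose $W_\sigma^{\mathsf T}$ for all $\sigma$ containing $o$ and $i_\ell$. Their results agree on any face that both measure. Write the results as $(-1)^{\omega(\sigma)}$, and set $\omega=0$ on unmeasured faces. If $i_1\neq o$, set $\omega=0$.

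All nodes report labels as before. The node $A_r$ also reports $\gamma_r+\gamma_{r+1}$ on the faces containing $i_r$ and $i_{r+1}$, with $\gamma_1$ replaced by $\gamma_1+\omega$. Both $A_1$ and $A_\ell$ know the part of $\omega$ that they need.

We check that this reproduces Eq. (7). Condition on the labels and on $\omega$, and let $c_r$ be the part of $c$ on the bond of $A_r$. Averaging $(-1)^{\langle\alpha,c\rangle}$ over $\gamma_r$ gives zero unless $c_{r-1}+c_r=\delta s_r$ for a set $s_r$ of edges containing $i_r$. So the average vanishes unless $c$ is a flow, and for a flow it equals $(-1)^{\langle\omega,\delta s_1\rangle}$. It remains to show that

$$\langle\omega,\delta s_1\rangle=\Lambda(c).\tag{10}$$

Let $S=\{i_1,\dots,i_\ell\}$. Deleting $S$ leaves $\Sigma$ connected: delete its labels one at a time, and use (Σ1) to reroute paths around each. The cocycle $\sum_rs_r=\delta U$ vanishes on edges avoiding $S$, so $U$ is constant outside $S$. As $U$ is small, $U\subseteq S$.

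For each $i\in U$, add $\delta\{i\}$ to one $s_r$ with $i_r=i$. This changes neither side of Eq. (10), and it makes $\sum_rs_r=0$ and $U=\emptyset$. If $i_1\neq o$, both sides of Eq. (10) now vanish.

Suppose $i_1=o$. Then $\Lambda(c)=[e_0\in s_1]$. Since $s_1=\sum_{r\ge2}s_r$, every edge in $s_1$ has the form $\{o,i_r\}$ with $r\ge2$. Moreover, $\delta s_1=c_\ell+c_1$ is supported on faces containing $\{o,i_2\}$ or $\{o,i_\ell\}$. Hence $s_1$ is constant on the link of $o$ with these at most two vertices deleted, which is connected. The constant is zero, because the link has more than $\ell$ vertices.

So $s_1$ contains only edges $f$ for which all the $W_\sigma$ with $\sigma\supset f$ were measured. By Eq. (9),

$$\langle\omega,\delta s_1\rangle=\sum_{f\in s_1}[f=e_0]=[e_0\in s_1].$$

This proves Eq. (10), and with it property 3. ∎

Fritz [4] first obtained nonclassical Triangle correlations by embedding a Bell test in the network. In the construction above, the masks $\gamma_r$ hide the Bell test so well that no narrow inflation can find it, although the entanglement used does not grow with $k$.

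## VI. CONCLUSIONS

Let $W(G,D)$ be the least $k\ge w(G)$ with the following property: for all cardinalities, all linear maps $\pi$ into $\mathbb R^D$, and all $P$ passing the inflations of width at most $k$, we have $\pi(P)\in\pi(\mathcal C(G))$. Theorems 1 and 2 together give a dichotomy.

**Corollary 2.** *Let $G$ be an irredundant correlation scenario. If $G$ is ring-free, then $W(G,D)=w(G)$ for every $D$. Otherwise $W(G,D)=\Theta(D)$ as $D\to\infty$.*

This gives one answer to the question in Ref. [1] of which inflations may be ignored. For fixed cardinalities, all sufficiently wide ones may be. In an irredundant scenario with a ring, the threshold must grow with the cardinalities, even if the only aim is to recognize quantum distributions.

We have bounded width and not size. Infinitely many inflations have a given width, and we claim neither a finite list of sufficient tests nor an efficient algorithm. Two gaps also remain for the Triangle scenario. With $d$ outcomes, our bounds on the necessary width are of orders $d$ and $d^3$. With binary outcomes, we do not know how far the width 9 can be lowered.

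---

[1] E. Wolfe, R. W. Spekkens, and T. Fritz, "Polynomial inequalities for causal inference with hidden variables," manuscript (March 29, 2016). Later version: "The inflation technique for causal inference with latent variables," arXiv:1609.00672.

[2] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," arXiv:1707.06476.

[3] Y. Han, Y. Chen, and A. Darwiche, "On the complexity of counterfactual reasoning," arXiv:2211.13447.

[4] T. Fritz, "Beyond Bell's theorem: correlation scenarios," New J. Phys. **14**, 103001 (2012).

[5] D. Rosset, N. Gisin, and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," arXiv:1709.00707.

[6] L. Lovász and B. Szegedy, "Limits of dense graph sequences," J. Combin. Theory B **96**, 933 (2006).

[7] P. Diaconis and S. Janson, "Graph limits and exchangeable random graphs," Rend. Mat. Appl. **28**, 33 (2008).

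[8] A. E. Brouwer and A. W. J. Kolen, "A super-balanced hypergraph has a nest point," Mathematisch Centrum report (1980). See also J. Brault-Baron, "Hypergraph acyclicity revisited," ACM Comput. Surv. **49**(3) (2016).

[9] X. Xu, I. Klep, and M.-O. Renou, "Quantum inflation and source-transfer hierarchies are complete for tree networks," arXiv:2609.19310.

[10] T. T. Wu and C. N. Yang, "Concept of nonintegrable phase factors and global formulation of gauge fields," Phys. Rev. D **12**, 3845 (1975).

[11] G. S. Tseitin, "On the complexity of derivation in propositional calculus," in *Studies in Constructive Mathematics and Mathematical Logic, Part II* (1968).

[12] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," Combinatorica **12**, 389 (1992).

[13] I. Dinur, Y. Filmus, P. Harsha, and M. Tulsiani, "Explicit SoS lower bounds from high-dimensional expanders," in *Proc. ITCS* (2021).

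[14] N. D. Mermin, Phys. Rev. Lett. **65**, 3373 (1990); A. Peres, Phys. Lett. A **151**, 107 (1990).

[15] A. Arkhipov, "Extending and characterizing quantum magic games," arXiv:1209.3819.

[16] T. Kaufman, D. Kazhdan, and A. Lubotzky, "Isoperimetric inequalities for Ramanujan complexes and topological expanders," arXiv:1409.1397.

[17] S. Evra and T. Kaufman, "Bounded degree cosystolic expanders of every dimension," arXiv:1510.00839.

## Appendix A: Proof of Lemma 2

We use one observation repeatedly.

*Six-term rule.* If the coboundaries of at most six small sets sum to zero, then the sets sum to zero.

Indeed, their sum has zero coboundary, so it is either empty or the set of all labels. It has fewer than $N$ elements, so it is empty.

**Construction.** Fix a flow $(c,s)$ on $\Gamma$. For a set $V$ of vertices put $s(V)=\sum_{u\in V}s_u$. By Eq. (5), $\delta s(V)$ is the sum of $c_e$ over the bonds with exactly one end in $V$. Consequently,

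$$\|\delta s(V)\|\le|K|\quad\text{whenever $K$ contains an end of every such bond.}\tag{A1}$$

Choose a rooted tree decomposition with bags $K_t$ of size at most $k+1$, in which each node has at most two children. This can always be arranged by repeating bags. Let $O_t$ be the set of vertices whose highest bag is $K_t$. Let $V_t$ be the union of the $O_{t'}$ over the subtree rooted at $t$. Every bond leaving $V_t$ has its outer end in $K_t$.

By Eq. (A1) and (Σ2), we can choose a **cap** $g_t$, meaning a 1-cochain with $\delta g_t=\delta s(V_t)$ and $\|g_t\|\le b$. At the root, $V_t$ contains every vertex, and we take $g_t=0$. Then $Z(t)=s(V_t)+g_t$ is a cocycle.

For a function $h$ on the tree, define

$$(\nabla h)(t)=h(t)+\sum_{t'\text{ child of }t}h(t'),\qquad\text{so that}\qquad\sum_t(\nabla h)(t)=h(\mathrm{root}).\tag{A2}$$

The cocycle $(\nabla Z)(t)$ is the sum of $s(O_t)$ and at most three caps. Its norm is therefore at most $k+1+3b$, and (Σ3) lets us define

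$$U=\sum_tU_t,\qquad U_t=\operatorname{fill}\big((\nabla Z)(t)\big).\tag{A3}$$

**Independence of all choices.** Take a second decomposition and a second choice of caps, denoted by primes. Every bond leaving $V_t\cap V'_{t'}$ has an end in $K_t\cup K'_{t'}$, a set of at most $2k+2$ vertices. So (Σ2) gives a cap $g_{t,t'}$ for this intersection. When $t'$ is the root we use $g_t$, and when $t$ is the root we use $g'_{t'}$.

Put $Z(t,t')=s(V_t\cap V'_{t'})+g_{t,t'}$, and let $\nabla$ and $\nabla'$ act on the first and second arguments. The cocycle $(\nabla Z)(t,t')$ is the sum of $s(O_t\cap V'_{t'})$ and at most three caps. So $E=\operatorname{fill}(\nabla Z)$ is defined at every pair $(t,t')$, and likewise $E'=\operatorname{fill}(\nabla'Z)$.

At each pair, $\nabla'E$ and $\nabla E'$ are each a sum of at most three small sets, and both have coboundary $\nabla\nabla'Z$. By the six-term rule they are equal. Summing over all pairs and using Eq. (A2) gives

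$$\sum_tE(t,\mathrm{root}')=\sum_{t'}E'(\mathrm{root},t').$$

The two sides are the values of Eq. (A3) for the two sets of choices. Hence $U$ depends only on the labelled graph and the flow.

**Property (i).** Take three flows that sum to zero. Use one decomposition for all three, with caps $g_t^1,g_t^2,g_t^3$. The sum of these caps is a cocycle of norm at most $3b$, so it equals $\delta Y_t$ for a small set $Y_t$, with $Y_{\mathrm{root}}=\emptyset$. The six-term rule gives

$$U_t^1+U_t^2+U_t^3=(\nabla Y)(t).$$

Summing over $t$ gives $U^1+U^2+U^3=\emptyset$.

**Property (ii).** Suppose the flow is supported on a subgraph. Intersecting the bags with that subgraph gives a decomposition of it. The cochains $s(V_t)$ do not change, so the same caps can be used, and Eq. (A3) gives the same set.

**Property (iii).** Use the decomposition with a single bag. ∎

## Appendix B: Two Families of Complexes

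**The complete complex.** Let every triple of $N=42(k+1)+1$ labels be a face. The links are complete graphs on $N-1$ vertices, so (Σ1) holds. On a complete complex every 1-cocycle $z$ is a coboundary: fix a label $i_0$ and take $U=\{j:\{i_0,j\}\in z\}$.

For (Σ2), suppose a set $S$ of at most $2k+2$ labels meets every face in $\delta s$. Then $s$ restricts to a cocycle on the complete complex outside $S$, where it agrees with some $\delta U$. Every edge of $g=s+\delta U$ meets $S$. So (Σ2) holds with $b=2k+2$.

For (Σ3), suppose a set $S$ of at most $3b+k+1=7(k+1)$ labels meets every edge of $z=\delta U$. Then $U$ is constant outside $S$. After complementing if necessary, $U\subseteq S$, and so $U$ is small.

With this complex, the number of statistics in Sec. IV is $\ell N+1\le43\ell(k+1)$. This completes the proof of properties 1–3 in Theorem 2.

**Bounded-degree complexes.** We use a result of Kaufman, Kazhdan and Lubotzky [16]; see also Corollary 1.12 of Ref. [17]. For each sufficiently large prime power $q$, the 2-skeleta of suitable three-dimensional Ramanujan complexes form an infinite family of connected complexes with the following properties, for some fixed $\varepsilon>0$.

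- Every link is the incidence graph of the points, lines and planes of the projective space $\mathrm{PG}(3,q)$.
- Every 0-cochain or 1-cochain $f$ differs from a cocycle in at most $|\delta f|/\varepsilon$ cells.
- Every 1-cocycle with fewer than $\varepsilon N$ edges is a coboundary.

Here $|\cdot|$ counts cells. The cited papers use weighted norms, which agree with $|\cdot|/N$ up to constant factors because the degrees are bounded.

Fix such a $q\ge\ell$, and delete fewer than $\ell$ vertices from a link. Every remaining line or plane still contains a remaining point. Any two points lie in $q+1$ common planes, one of which remains. So the link stays connected. Three points on a line and three planes through that line form a $K_{3,3}$. This gives (Σ1).

Let $\Delta$ bound the number of edges, and the number of faces, at any label. Then $\|f\|\le|f|\le\Delta\|f\|$, so (Σ2) holds with $b=(2k+2)\Delta/\varepsilon$. A cocycle as in (Σ3) has $O(k)$ edges. Choose $k=\lfloor\kappa N\rfloor$, with $\kappa>0$ a sufficiently small constant and $N$ large. That cocycle then has fewer than $\varepsilon N/6$ edges. It is therefore a coboundary, and the second property above gives it a small filling. So (Σ3) holds.

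Each observed variable reports at most $\ell$ labels and at most $\Delta$ bits. It therefore has $O(N^\ell)=O(k^\ell)$ outcomes.

**Fewer outcomes in the Triangle scenario.** Let $A_r$ always report $i_r$, but report $i_{r+1}$ and $\alpha_r$ only when $i_{r+1}$ is equal or adjacent to $i_r$. This leaves $O(N)=O(k)$ outcomes. Coarse-graining the outputs preserves factorizing $k$-models and quantum realizability, so only incompatibility needs to be checked.

Suppose that the coarse-grained distribution has a finite classical model, with all values of positive probability. For each label $i$ allowed for $X_r$, there is a positive probability that $A_{r-1}$ reports $i_r=i$. Choose $x_{r,i}$ to be a value of $X_r$ for which this can happen.

The variable $A_{r-1}$ depends neither on $X_{r+1}$ nor on the noise of $A_r$. Its report of $i_r$ must agree with that of $A_r$. Hence $A_r$ reports $i_r=i$ whenever $X_r=x_{r,i}$, whatever the other variables are. The chosen values thus carry their intended labels in every combination.

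The derivation of Eq. (8) uses only bits $\alpha_r$ whose two labels are equal or adjacent, and these bits are still reported. The same contradiction follows, which completes the proof of Theorem 2. ∎
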